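\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Gaussian Processes with Sample Paths in Vector Spaces]{Gaussian Processes with Sample Paths in General Vector Spaces of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    We determine which centered Gaussian processes have a modification with sample paths in a given vector space of functions.
    The space is subject only to a measurability assumption, and need not be separable, normed, or even topological.
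    The criterion is a deterministic compactness condition on the reproducing kernel Hilbert space, which we call logarithmic dominance.
    When it fails, the paths lie in the space with probability zero.
    Driscoll's theorem and its recent extension to separable reproducing kernel Banach spaces are special cases.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Consider a centered Gaussian process \( \xi : T \times \Omega \to \R \) on a probability space \( (\Omega,\mathcal{A},\mu) \), with covariance function \( K \) and reproducing kernel Hilbert space \( H(K) \).
Most regularity properties of its paths amount to membership in some vector space \( X \subseteq \R^T \).
Kallianpur \cite{kallianpur1970} proved that a measurable property of this kind has probability zero or one.
The problem is to decide, from \( K \) and \( X \), which alternative occurs.

When \( X \) is a reproducing kernel Hilbert space, the answer was found by Driscoll \cite{driscoll1973} and freed of auxiliary assumptions by Luki\'c and Beder \cite{lukic2001}.
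It is \emph{nuclear dominance}: \( H(K) \) must embed into \( X \) by a Hilbert--Schmidt operator.
Steinwart \cite{steinwart2024} showed that for many classical processes no such \( X \) exists.
Karvonen and S{\o}rensen \cite[Theorem~1.1]{karvonen2026} recently extended Driscoll's theorem to separable reproducing kernel Banach spaces, where the embedding must be \( \gamma \)-radonifying.
Gaussian series in other separable spaces are studied in \cite{byczkowski1987,cioica2018}.
There are also results for particular non-separable spaces, such as the bounded functions \cite{talagrand1987}, the c\`adl\`ag functions \cite{basse2013}, and the H\"older spaces \cite{korolev2022}.

Without separability, no condition on the norm that \( X \) induces on \( H(K) \) can give the answer.
This is seen from an example of Linde and Pietsch \cite{linde1974}.
Let \( \xi_n = g_n/\sqrt{\log(n+1)} \), where the \( g_n \) are independent standard Gaussian variables.
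The paths belong to \( \ell^\infty \) with probability one and to \( c_0 \) with probability zero.
Yet the two spaces induce the same norm on \( H(K) \), and both embeddings are \( \gamma \)-summing without being \( \gamma \)-radonifying.
Moreover, some natural path spaces, such as that of everywhere differentiable functions, come with no useful norm at all.

In this paper, we give a single criterion that covers all of these cases.
We say that \( X \) \emph{logarithmically dominates} \( K \) if there is a sequence \( (u_n) \) in \( H(K) \) with \( \|u_n\| = O(1/\sqrt{\log(n+1)}) \) such that the set
\begin{equation*}
    \{ h \in H(K) : |(h,u_n)| \leq 1 \text{ for all } n \}
\end{equation*}
lies in a subset of \( X \) that is compact for pointwise convergence.
We call \( X \) \emph{standard} if there is a countable set \( S \subseteq T \) such that every evaluation on \( X \) is a Borel function of the restriction to \( S \), and these restrictions form a universally measurable subset of \( \R^S \).
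Every separable reproducing kernel Banach space is standard.
So are \( \ell^\infty \), \( C_b(\R) \), the H\"older spaces, the c\`adl\`ag functions, and the everywhere differentiable functions.
The following theorem summarizes Theorems~\ref{thm:one} and~\ref{thm:zero}.

\begin{theorem} \label{thm:main}
    Let \( X \subseteq \R^T \) be a standard vector space, and let \( \xi \) be a centered Gaussian process with covariance function \( K \) on a complete probability space \( (\Omega,\mathcal{A},\mu) \).
    \begin{enumerate}
        \item If \( X \) logarithmically dominates \( K \), then \( \xi \) has a modification all of whose sample paths belong to \( X \).

        \item If \( X \) does not logarithmically dominate \( K \), then
        \begin{equation*}
            \mu(\{ \omega \in \Omega : \xi(\cdot,\omega) \in X \}) = 0.
        \end{equation*}
    \end{enumerate}
\end{theorem}

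\begin{remark}
    Neither half of the definition of a standard space can be omitted (Example~\ref{ex:sharp}).
    Spaces such as \( \ell^\infty([0,1]) \), which are not determined by countably many evaluations, are treated in Theorem~\ref{thm:general}.
\end{remark}

The theorem has several consequences that do not mention the criterion.
Suppose that a standard space \( X \) contains the paths of \( \xi \).
Then \( X \) contains a reproducing kernel Banach space that already carries the process, and every process that is subgaussian with respect to \( K \) has a modification with paths in \( X \) (Theorem~\ref{thm:one}).
Furthermore, each orthogonal expansion of \( \xi \) converges, almost surely, at all points of \( T \) simultaneously (Corollary~\ref{cor:expansion}).
For a separable complete metrizable space, locally convex or not, the criterion becomes \( \gamma \)-radonification into a Banach space contained in \( X \) (Corollary~\ref{cor:separable}).
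This recovers the theorem of Karvonen and S{\o}rensen.

The difficult part of Theorem~\ref{thm:main} is the second one, and it rests on two deep results.
Talagrand's convexity problem \cite{talagrand1995} was solved in a recent preprint of Hua, Song, and Tudose \cite{hua2026}; see \cite{ercan2026,mazhar2026} for further versions.
Their theorem yields a large compact convex set in any subspace of \( \R^\N \) of full Gaussian measure, and Remark~\ref{rem:convexity} shows that a result of this strength is unavoidable.
The majorizing measure theorem \cite{talagrand1987} then supplies the sequence \( (u_n) \).
For countable \( T \), little more is needed.
For uncountable \( T \), these theorems control only countably many evaluations, whereas the criterion requires compactness with respect to all of them.
Our main additional step is to choose the convex set so that \emph{every} Borel linear functional on its span is continuous on it.
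Here we build on an automatic continuity theorem of Christensen \cite{christensen1971}.
The use of countable restrictions follows \cite{karvonen2026,lukic2001}.

\section{Preliminaries}
\label{sec:preliminaries}

We fix notation and state the known results on which the proofs depend.
Our general references are \cite{bogachev1998} for Gaussian measures, \cite{hytonen2017} for \( \gamma \)-radonifying operators, and \cite{kechris1995} for descriptive set theory.

The set \( T \) is non-empty, and so are all countable subsets of it that we consider.
Unless otherwise stated, topological notions in \( \R^T \) refer to pointwise convergence.
The dual of \( \R^T \) is spanned by the evaluations \( \delta_t \), which generate the cylindrical \( \sigma \)-algebra \( \mathcal{C}(\R^T) \).
For \( S \subseteq T \), let \( \pi_S x = x|_S \) and \( X(S) = \pi_S(X) \).
Each set in \( \mathcal{C}(\R^T) \) has the form \( \pi_S^{-1}(B) \) with \( S \) countable and \( B \subseteq \R^S \) Borel.
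A \emph{modification} of a process \( \zeta \) is a process \( \eta \) on the same probability space such that \( \mu(\eta_t = \zeta_t) = 1 \) for each \( t \).

Throughout, \( K \) is a symmetric positive-definite function on \( T \times T \), and \( H = H(K) \) has inner product \( (\cdot,\cdot) \) and norm \( \|\cdot\| \).
The restriction \( K|_S \) of \( K \) to \( S \times S \) has reproducing kernel Hilbert space \( H(S) \).
We write \( \gamma_S \) for the centered Gaussian measure on \( \mathcal{C}(\R^S) \) with covariance function \( K|_S \).
The standard Gaussian measures on \( \R^n \) and \( \R^\N \) are denoted by \( \nu_n \) and \( \nu_\infty \).
The dual of \( \R^\N \) is the space \( c_{00} \) of finitely supported sequences, with pairing \( \langle a,v \rangle = \sum_k a_k v_k \).

The first result follows by applying \cite[Theorems~2.4.7 and~2.5.5]{bogachev1998} to the span of a compact set of positive measure.

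\begin{theorem}[Kallianpur] \label{thm:Kallianpur}
    Let \( S \subseteq T \) be countable, and let \( E \subseteq \R^S \) be a vector subspace of positive inner \( \gamma_S \)-measure.
    Then \( E \) has inner measure one and contains \( H(S) \).
\end{theorem}

The second is \cite[Corollary~1.3]{hua2026}.

\begin{theorem}[Hua--Song--Tudose] \label{thm:convexity}
    Let \( A \subseteq \R^n \) be closed with \( \nu_n(A) > 5/6 \).
    Then \( 4(A+A+A) \) contains a symmetric convex body of \( \nu_n \)-measure at least \( 1/2 \).
\end{theorem}

\begin{definition} \label{def:logarithmic}
    A sequence \( (u_n) \) in a Hilbert space is \emph{logarithmic} if
    \begin{equation*}
        \sup_{n \geq 1} \|u_n\| \sqrt{\log(n+1)} < \infty.
    \end{equation*}
    Its \emph{polar} is the set of all \( h \) in that space with \( |(h,u_n)| \leq 1 \) for every \( n \).
\end{definition}

An \emph{isonormal process} is a linear isometry from a Hilbert space onto a space of centered Gaussian variables.
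The third result is contained in \cite[Theorem~2]{talagrand1987}.

\begin{theorem}[Talagrand] \label{thm:Talagrand}
    Let \( W \) be an isonormal process on a Hilbert space, and let \( D \) be a countable subset of that space with \( \E \sup_{d \in D} |Wd| < \infty \).
    Then there is a logarithmic sequence in the linear span of \( D \) whose closed absolutely convex hull contains \( D \).
\end{theorem}

The converse estimate is elementary and does not require Gaussianity.

\begin{definition}
    A process \( \zeta : T \times \Omega \to \R \) is \emph{\( K \)-subgaussian} if
    \begin{equation*}
        \E \exp\Big( \sum_t c_t \zeta_t \Big) \leq \exp\Big( \frac12 \sum_{s,t} c_s c_t K(s,t) \Big)
    \end{equation*}
    for every finitely supported family \( (c_t)_{t \in T} \) of real numbers.
\end{definition}

\begin{lemma} \label{lem:subgaussian}
    Let \( \zeta \) be \( K \)-subgaussian.
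    There is a linear contraction \( W : H \to L^2(\mu) \) with \( W K(\cdot,t) = \zeta_t \) for all \( t \).
    With a universal constant \( L \), every logarithmic sequence \( (u_n) \) in \( H \) satisfies
    \begin{equation*}
        \E \sup_n |W u_n|^2 \leq L \sup_n \|u_n\|^2 \log(n+1).
    \end{equation*}
\end{lemma}
\begin{proof}
    Let \( h = \sum_t c_t K(\cdot,t) \) and \( Z = \sum_t c_t \zeta_t \) be finite sums.
    Letting \( \lambda \to 0 \) in \( \E \cosh(\lambda Z) \leq e^{\lambda^2 \|h\|^2/2} \) gives \( \E Z^2 \leq \|h\|^2 \).
    Hence \( Wh = Z \) is well defined and extends to a contraction on \( H \).
    By Fatou's lemma, \( \E e^{Wh} \leq e^{\|h\|^2/2} \) for all \( h \in H \).
    If \( \|u_n\|^2 \log(n+1) \leq 1 \) for all \( n \), Chernoff's bound gives
    \begin{equation*}
        \mu\Big( \sup_n |Wu_n| > r \Big) \leq 2 \sum_{n \geq 1} (n+1)^{-r^2/2} \leq 2^{3 - r^2/2}, \qquad r \geq 2.
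    \end{equation*}
    Integration and scaling finish the proof.
\end{proof}

If \( \zeta \) is centered Gaussian with covariance function \( K \), then \( W \) is isonormal.

A \emph{reproducing kernel Banach space} is a Banach space \( Y \subseteq \R^T \) with continuous evaluations.
An embedding \( H \to Y \) is \emph{\( \gamma \)-summing} if \( \E \| \sum_k g_k h_k \|_Y^2 \) is bounded over all finite orthonormal systems \( (h_k) \) in \( H \).
It is \emph{\( \gamma \)-radonifying} precisely when \( H \) is separable and \( \sum_k g_k e_k \) converges almost surely in \( Y \) for one, equivalently every, orthonormal basis \( (e_k) \).
An \emph{F-space} is a topological vector space whose topology comes from a complete translation-invariant metric.
We write \( |x| \) for the distance from \( x \) to the origin in such a space.

\section{Subspaces of Full Measure}
\label{sec:full:measure}

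This section takes place in \( (\R^\N,\nu_\infty) \).
We show that every subspace of full measure contains a compact set defined by a logarithmic sequence, and that this set can be chosen so that Borel linear maps are continuous on it.

We begin with an infinite-dimensional form of Theorem~\ref{thm:convexity}.
A version of it appears in \cite[Section~14]{ercan2026}, and we include the short limiting argument.

\begin{lemma} \label{lem:convex}
    Let \( E \subseteq \R^\N \) be a vector subspace of inner \( \nu_\infty \)-measure one.
    Then \( E \) contains a compact symmetric convex set \( F \) with \( \nu_\infty(F) \geq 1/2 \).
\end{lemma}
\begin{proof}
    Choose a compact set \( A \subseteq E \) with \( \nu_\infty(A) > 5/6 \).
    Then \( A' = 4(A+A+A) \) is a compact subset of \( E \).
    Let \( p_n \) be the projection onto the first \( n \) coordinates.
    Theorem~\ref{thm:convexity}, applied to \( p_n A \), gives a symmetric convex body \( B_n \subseteq p_n A' \) with \( \nu_n(B_n) \geq 1/2 \).
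    The compact set \( F_n = A' \cap p_n^{-1}(B_n) \) satisfies \( p_n F_n = B_n \).
    A subsequence of \( (F_n) \) converges in the Hausdorff metric to a compact set \( F \subseteq A' \).

    Fix \( m \).
    For \( n \geq m \), the set \( p_m F_n \) is a projection of \( B_n \), so it is symmetric and convex and has \( \nu_m \)-measure at least \( 1/2 \).
    All three properties pass to the Hausdorff limit \( p_m F \).
    Being closed, \( F \) is the decreasing intersection of the sets \( p_m^{-1}(p_m F) \), and the claim follows.
\end{proof}

Given a partition of \( \N \) into consecutive finite intervals \( I_1, I_2, \ldots \) and a set \( M \subseteq \N \), let \( Q_M \) denote the coordinate projection of \( \R^\N \) onto \( \bigcup_{j \in M} I_j \).

\begin{definition} \label{def:admissible}
    A compact set \( C \subseteq \R^\N \) is \emph{admissible} if
    \begin{equation} \label{eq:admissible}
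        C = \{ a \in \R^\N : |\langle a,v_n \rangle| \leq 1 \text{ for all } n \}
    \end{equation}
    for a sequence \( (v_n) \) in \( c_{00} \) that is logarithmic in \( \ell^2 \), and if, for some partition as above, \( Q_M C \subseteq C \) for all \( M \subseteq \N \).
\end{definition}

For such a set, let \( E_C \) be the span of \( C \), with the norm \( \|a\|_C = \sup_n |\langle a,v_n \rangle| \).
It contains \( \ell^2 \), and \( \nu_\infty(E_C) = 1 \) by Lemma~\ref{lem:subgaussian}.

Invariance under the projections \( Q_M \) can be arranged because a polynomial increase in the number of vectors changes the logarithm only by a constant factor.

\begin{proposition} \label{prop:admissible}
    Every vector subspace \( E \subseteq \R^\N \) of inner \( \nu_\infty \)-measure one contains an admissible set.
\end{proposition}
\begin{proof}
    Let \( F \) be as in Lemma~\ref{lem:convex}.
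    By the Hahn--Banach theorem and the Lindel\"of property of \( \R^\N \setminus F \), there is a countable set \( D \subseteq c_{00} \) with
    \begin{equation*}
        F = \{ a \in \R^\N : |\langle a,d \rangle| \leq 1 \text{ for all } d \in D \}.
    \end{equation*}
    The seminorm \( \sup_{d \in D} |\langle \cdot,d \rangle| \) is finite with positive probability.
    It is therefore finite almost everywhere, and integrable by Fernique's theorem.
    Theorem~\ref{thm:Talagrand} gives a logarithmic sequence \( (w_n) \) in \( c_{00} \) whose polar in \( \ell^2 \) is contained in \( F \).

    Choose the intervals so that \( w_n \) is supported in \( I_1 \cup \dots \cup I_j \) whenever \( n < 2^j \).
    For \( j = 1,2,\ldots \) in turn, list the \( 2^{2j-1} \) vectors
    \begin{equation*}
        Q_M w_n, \qquad 2^{j-1} \leq n < 2^j, \quad M \subseteq \{1,\ldots,j\},
    \end{equation*}
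    and call the resulting sequence \( (v_m) \).
    If \( v_m = Q_M w_n \) is listed at stage \( j \), then \( m+1 \leq 4^j \leq (n+1)^4 \).
    Consequently,
    \begin{equation*}
        \|v_m\|_2 \sqrt{\log(m+1)} \leq 2 \|w_n\|_2 \sqrt{\log(n+1)},
    \end{equation*}
    and \( (v_m) \) is logarithmic.

    Define \( C \) by \eqref{eq:admissible}.
    The set \( \{v_m\} \) contains every \( w_n \) and is mapped into itself by every \( Q_M \), so \( Q_M C \subseteq C \).
    If \( a \in C \), then \( Q_{[1,j]} a \) belongs to \( C \cap c_{00} \), hence to the polar of \( (w_n) \), and hence to \( F \).
    Letting \( j \to \infty \) gives \( a \in F \).
    Thus \( C \) is a closed subset of the compact set \( F \subseteq E \).
\end{proof}

We identify the power set \( 2^\N \) with the Cantor space.
The next lemma is a form of Christensen's theorem \cite{christensen1971} on finitely additive Borel set functions.

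\begin{lemma} \label{lem:Christensen}
    Let \( G \) be a separable F-space, and let \( m : 2^\N \to G \) be finitely additive and Borel.
    Then \( \sup \{ |m(M)| : M \subseteq (n,\infty) \} \to 0 \) as \( n \to \infty \).
\end{lemma}
\begin{proof}
    Let \( \epsilon > 0 \), and cover \( G \) by countably many open sets of diameter at most \( \epsilon \).
    The preimage of one of them is a non-meager Borel set.
    It is therefore comeager in a set of the form \( \{ N : N \cap [1,n] = N_0 \} \).
    By additivity, there is a comeager family \( \mathcal{G} \subseteq 2^{(n,\infty)} \) such that \( |m(N') - m(N)| \leq \epsilon \) for all \( N,N' \in \mathcal{G} \).

    Fix \( M \subseteq (n,\infty) \).
    For a map \( z \) from the integers in \( (n,\infty) \) to \( \mathbb{Z}/3\mathbb{Z} \), put
    \begin{equation*}
        A_i(z) = z^{-1}(i), \qquad B_i(z) = z^{-1}(i) \cup (M \cap z^{-1}(i+1)), \qquad i \in \mathbb{Z}/3\mathbb{Z}.
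    \end{equation*}
    Each of these six maps into \( 2^{(n,\infty)} \) is a product of surjections from a three-point set onto a two-point set.
    It is thus continuous and open, and the preimage of \( \mathcal{G} \) under it is comeager.
    Choose \( z \) in all six preimages.
    Since \( m(M) = \sum_i (m(B_i(z)) - m(A_i(z))) \), we obtain \( |m(M)| \leq 3\epsilon \).
\end{proof}

\begin{proposition}[Automatic continuity] \label{prop:continuity}
    Let \( C \) be admissible and let \( G \) be a separable F-space.
    If \( \varphi : E_C \to G \) is linear and Borel for the product topology, then \( \varphi \) is continuous on \( C \) for that topology.
\end{proposition}
\begin{proof}
    For \( a \in C \), the map \( M \mapsto Q_M a \) from \( 2^\N \) to \( C \) is continuous and finitely additive.
    Applying Lemma~\ref{lem:Christensen} to \( M \mapsto \varphi(Q_M a) \), we find that
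    \begin{equation} \label{eq:truncation}
        \varphi(a) = \lim_{n \to \infty} \varphi(Q_{[1,n]} a).
    \end{equation}

    Because \( C \) is metrizable and \( (C-C)/2 = C \), it suffices to prove sequential continuity at the origin.
    Suppose that \( b^j \to 0 \) in \( C \) while \( |\varphi(b^j)| > \epsilon > 0 \) for all \( j \).
    By \eqref{eq:truncation}, we may replace each \( b^j \) by a truncation and assume that \( b^j \in c_{00} \).

    The numbers \( \langle b^j,v_n \rangle \) have modulus at most one.
    They tend to zero as \( j \to \infty \) because \( v_n \in c_{00} \), and as \( n \to \infty \) because \( \|v_n\|_2 \to 0 \).
    After passing to a subsequence of \( (b^j) \), we can therefore find \( 0 = n_0 < n_1 < \cdots \) such that \( |\langle b^j,v_n \rangle| \leq 2^{-j} \) unless \( n_{j-1} < n \leq n_j \).
    It follows that
    \begin{equation*}
        \sum_j |\langle b^j,v_n \rangle| \leq 2 \qquad \text{for all } n.
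    \end{equation*}
    Hence all finite sums \( \sum_j \pm b^j \) lie in \( 2C \).
    Each coordinate is bounded on \( 2C \), so \( \sum_j b^j \) converges absolutely in each coordinate.
    Thus \( M \mapsto \sum_{j \in M} b^j \) is a continuous finitely additive map from \( 2^\N \) to \( 2C \).
    Lemma~\ref{lem:Christensen}, applied to its composition with \( \varphi \), gives \( \varphi(b^j) \to 0 \), a contradiction.
\end{proof}

\begin{remark}
    For scalar \( \varphi \), Proposition~\ref{prop:continuity} is closely related to known results on weak-\( * \) Borel functionals on biduals of subspaces of \( c_0 \); see \cite{godefroy1989,godefroy1981}.
    The projections \( Q_M \) make the direct proof possible.
\end{remark}

\section{Logarithmic Dominance}
\label{sec:dominance}

In this section, \( X \) is an arbitrary vector subspace of \( \R^T \).
We first develop the consequences of the criterion that need no measurability, and then introduce the spaces for which it is also necessary.

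\begin{definition} \label{def:dominance}
    The space \( X \) \emph{logarithmically dominates} \( K \) if \( H \) contains a logarithmic sequence whose polar \( P \) has closure \( \overline{P} \) in \( \R^T \) that is compact and contained in \( X \).
\end{definition}

Since \( P \) is a neighborhood of the origin in \( H \), logarithmic dominance implies \( H \subseteq X \).

\begin{example}
    In the example from the introduction, the sequence \( u_n = K(\cdot,n) \) is logarithmic, and \( \overline{P} \) is the unit ball of \( \ell^\infty \).
    For Brownian motion on \( [0,1] \), let \( (e_n) \) be the Faber--Schauder orthonormal basis of \( H \) and take \( u_n = e_n/\sqrt{\log(n+1)} \).
    Summing over dyadic levels shows that the functions in \( P \) share a modulus of continuity of order \( \sqrt{r \log(e/r)} \).
    Thus the non-separable space of functions with L\'evy's modulus logarithmically dominates \( K \).
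\end{example}

The criterion can also be expressed by means of operators.

\begin{proposition} \label{prop:summing}
    The following are equivalent:
    \begin{enumerate}
        \item \( X \) logarithmically dominates \( K \).
        \item There is a reproducing kernel Banach space \( Y \) with \( H \subseteq Y \subseteq X \) such that the closed unit ball of \( Y \) is compact in \( \R^T \) and the embedding \( H \to Y \) is \( \gamma \)-summing.
    \end{enumerate}
\end{proposition}
\begin{proof}
    Let \( W \) be the isonormal process of a centered Gaussian process with covariance function \( K \).

    \smallskip
    (1) \( \implies \) (2).
    The set \( \overline{P} \) is compact and absolutely convex.
    Its span \( Y \) is therefore a Banach space with closed unit ball \( \overline{P} \) and continuous evaluations.
    Moreover, \( \|h\|_Y \leq \sup_n |(h,u_n)| \) for \( h \in H \).
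    Let \( (h_k) \) be a finite orthonormal system, and let \( \Pi \) be the orthogonal projection onto its span.
    Then
    \begin{equation*}
        \Big\| \sum_k (Wh_k) h_k \Big\|_Y \leq \sup_n |W \Pi u_n|.
    \end{equation*}
    By Lemma~\ref{lem:subgaussian}, the right-hand side is bounded in \( L^2 \) independently of \( \Pi \).

    \smallskip
    (2) \( \implies \) (1).
    Let \( B \) be the closed unit ball of \( Y \).
    Let \( D \) consist of the finite sums \( \sum_t c_t K(\cdot,t) \) for which \( |\sum_t c_t \delta_t| \leq 1 \) on \( B \).
    The bipolar theorem in \( \R^T \) gives \( \|h\|_Y = \sup_{d \in D} |(h,d)| \) for \( h \in H \).
    If \( D_0 \subseteq D \) is finite and \( (h_k) \) is an orthonormal basis of its span, then
    \begin{equation*}
        \max_{d \in D_0} |Wd| \leq \Big\| \sum_k (Wh_k) h_k \Big\|_Y.
    \end{equation*}
    Hence \( \E \max_{d \in D_0} |Wd| \) is bounded independently of \( D_0 \), and \( D \) is totally bounded by Sudakov's minoration.
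    Theorem~\ref{thm:Talagrand}, applied to a countable dense subset of \( D \), gives a logarithmic sequence whose polar lies in \( B \).
\end{proof}

\begin{proposition} \label{prop:modification}
    Suppose that \( X \) logarithmically dominates \( K \), with \( (u_n) \) and \( P \) as in Definition~\ref{def:dominance}.
    Then every \( K \)-subgaussian process \( \zeta \) has a modification with all its paths in the span of \( \overline{P} \), and hence in \( X \).
\end{proposition}
\begin{proof}
    Because \( u_n \to 0 \), the absolutely convex set \( \{ \sum_n a_n u_n : \|a\|_{\ell^1} \leq 1 \} \) is norm-compact in \( H \).
    By the bipolar theorem, it consists of all \( k \in H \) with \( |(h,k)| \leq 1 \) for every \( h \in P \).
    For a finite sum \( f = \sum_t c_t \delta_t \), the number \( p(f) = \sup_{h \in P} |f(h)| \) is finite, and so
    \begin{equation} \label{eq:representation}
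        \sum_t c_t K(\cdot,t) = \sum_n a_n u_n \qquad \text{for some } a \text{ with } \|a\|_{\ell^1} \leq p(f).
    \end{equation}
    In particular, we may fix \( a(t) \in \ell^1 \) with \( K(\cdot,t) = \sum_n a_n(t) u_n \) for each \( t \in T \).

    Let \( W \) be as in Lemma~\ref{lem:subgaussian}, and choose representatives \( w_n \) of \( Wu_n \).
    The sequence \( w = (w_n) \) is almost surely bounded.
    For each \( a \in \ell^1 \), we have \( \sum_n a_n w_n = W(\sum_n a_n u_n) \) almost surely.
    The subspace \( N = \{ a \in \ell^1 : \sum_n a_n u_n = 0 \} \) is separable.
    Hence there is \( \Omega_0 \in \mathcal{A} \) of probability one on which \( w \) is bounded and annihilates all of \( N \).
    Define
    \begin{equation} \label{eq:modification}
        \eta_t = \sum_n a_n(t) w_n \quad \text{on } \Omega_0,
    \end{equation}
    and \( \eta_t = 0 \) elsewhere.
    Then \( \eta \) is a modification of \( \zeta \).

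    With \( f \) and \( a \) as in \eqref{eq:representation}, the difference \( a - \sum_t c_t a(t) \) lies in \( N \).
    At every point of \( \Omega_0 \), and for every \( f \), we therefore have
    \begin{equation*}
        |f(\eta)| = \Big| \sum_n a_n w_n \Big| \leq p(f) \|w\|_{\ell^\infty}.
    \end{equation*}
    The bipolar theorem in \( \R^T \) now gives \( \eta \in \|w\|_{\ell^\infty} \overline{P} \) on \( \Omega_0 \).
\end{proof}

\begin{definition} \label{def:standard}
    A countable set \( S \subseteq T \) is a \emph{generating set} for \( X \) if, for each \( t \in T \), there is a Borel function \( f_t : \R^S \to \R \) with \( x(t) = f_t(x|_S) \) for all \( x \in X \).
    The space \( X \) is \emph{standard} if it has a generating set \( S \) for which \( X(S) \) is universally measurable in \( \R^S \).
\end{definition}

If \( S \) is a generating set, then \( \pi_S \) is injective on \( X \).
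When \( T \) is countable, it is itself a generating set for every \( X \).

\begin{lemma} \label{lem:standard}
    Let \( Z \subseteq \R^T \) carry a Polish topology for which all evaluations are Borel, and suppose that \( \pi_S \) is injective on \( Z \) for some countable \( S \subseteq T \).
    Then \( \pi_S^{-1} : Z(S) \to Z \) is Borel, and every vector space \( X \) that is a universally measurable subset of \( Z \) is standard.
    The assumptions hold when \( Z \) is a separable F-space with continuous evaluations.
\end{lemma}
\begin{proof}
    By the Lusin--Souslin theorem \cite[Corollary~15.2]{kechris1995}, the set \( Z(S) \) is Borel and \( \pi_S : Z \to Z(S) \) is a Borel isomorphism.
    Thus \( X(S) \) is universally measurable, and we may take \( f_t = \delta_t \circ \pi_S^{-1} \), extended by zero.
    If \( Z \) is a separable F-space with continuous evaluations, countably many of the open sets \( \{ \delta_t \neq 0 \} \) cover \( Z \setminus \{0\} \), which provides \( S \).
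\end{proof}

\begin{example} \label{ex:standard}
    By the lemma, separable Banach, quasi-Banach, and Fr\'echet spaces with continuous evaluations are standard.
    So are their Borel subspaces, which include \( \ell^\infty \subseteq \R^\N \), \( C_b(\R) \subseteq C(\R) \), the H\"older spaces, and the continuous functions of finite \( p \)-variation.
    The everywhere differentiable functions form a coanalytic, hence universally measurable, subspace of \( C[0,1] \); see \cite[Section~33]{kechris1995}.
    For the c\`adl\`ag functions on \( [0,1] \), the lemma applies with the Skorokhod topology.
\end{example}

\section{Driscoll's Theorem}
\label{sec:Driscoll}

We now combine Sections~\ref{sec:full:measure} and~\ref{sec:dominance}.
As before, \( X \) denotes a vector subspace of \( \R^T \).
The first theorem contains the ``one'' part of Theorem~\ref{thm:main}, and it does not require any restriction of \( X \) to be measurable.

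\begin{theorem} \label{thm:one}
    Suppose that \( X \) has a generating set.
    The following are equivalent:
    \begin{enumerate}
        \item \label{one:dominance}
        \( X \) logarithmically dominates \( K \).

        \item \label{one:summing}
        There is a reproducing kernel Banach space \( Y \subseteq X \), with closed unit ball compact in \( \R^T \), into which \( H \) has a \( \gamma \)-summing inclusion.

        \item \label{one:subgaussian}
        Every \( K \)-subgaussian process has a modification with all its paths in \( X \).

        \item \label{one:gaussian}
        Every centered Gaussian process with covariance function \( K \) has a modification with all its paths in \( X \).

        \item \label{one:inner}
        \( X(S) \) has positive inner \( \gamma_S \)-measure for every countable \( S \subseteq T \).
    \end{enumerate}
    In this case the modifications can be chosen with all their paths in \( Y \).
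\end{theorem}
\begin{proof}
    Propositions~\ref{prop:summing} and~\ref{prop:modification} give (\ref{one:summing}) \( \iff \) (\ref{one:dominance}) \( \implies \) (\ref{one:subgaussian}).
    Applied to \( Y \) in place of \( X \), they also give the last assertion.
    The implication (\ref{one:subgaussian}) \( \implies \) (\ref{one:gaussian}) is trivial.

    \smallskip
    (\ref{one:gaussian}) \( \implies \) (\ref{one:inner}).
    Apply (\ref{one:gaussian}) to the coordinate process on \( (\R^T,\mathcal{C}(\R^T),\gamma_T) \).
    For countable \( S \), we obtain a set of measure one in \( \mathcal{C}(\R^T) \) on which \( x|_S \in X(S) \).
    Write it as \( \pi_{S'}^{-1}(B) \) with \( S' \supseteq S \) countable and \( B \) Borel.
    A compact subset of \( B \) of positive measure projects onto a compact subset of \( X(S) \) of positive measure.

    \smallskip
    (\ref{one:inner}) \( \implies \) (\ref{one:dominance}).
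    Fix a generating set \( S \), with functions \( f_t \) as in Definition~\ref{def:standard}.
    We first show that \( H \subseteq X \), arguing as in \cite[Lemma~4.14]{karvonen2026}.
    Let \( h \in H \).
    By Theorem~\ref{thm:Kallianpur}, for each \( t \in T \) some element of \( X \) agrees with \( h \) on \( S \cup \{t\} \).
    This element does not depend on \( t \), because \( \pi_S \) is injective on \( X \).
    It therefore equals \( h \).

    If \( H \) is finite-dimensional, an orthonormal basis followed by zeros is a logarithmic sequence whose polar is a compact subset of \( X \).
    Assume from now on that \( H \) is infinite-dimensional.
    Since \( \pi_S \) is injective on \( H \), the functions \( K(\cdot,s) \), \( s \in S \), span a dense subspace of \( H \).
    The Gram--Schmidt procedure gives an orthonormal basis \( (e_k) \) of \( H \) with the same linear span.
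    For each \( s \in S \), only finitely many of the numbers \( e_k(s) = (e_k,K(\cdot,s)) \) are non-zero.
    Hence
    \begin{equation*}
        J : \R^\N \to \R^S, \qquad (Ja)(s) = \sum_k a_k e_k(s),
    \end{equation*}
    is a continuous linear map.
    It is injective, since \( e_k = \sum_s c_s K(\cdot,s) \) implies \( a_k = \sum_s c_s (Ja)(s) \).
    Comparing covariances shows that it maps \( \nu_\infty \) to \( \gamma_S \).

    By Theorem~\ref{thm:Kallianpur}, the subspace \( E = J^{-1}(X(S)) \) has inner \( \nu_\infty \)-measure one.
    For \( a \in E \), let \( Ua \) be the unique element of \( X \) whose restriction to \( S \) is \( Ja \).
    Then \( U : E \to X \) is linear and injective.
    Because \( H \subseteq X \), we have \( \ell^2 \subseteq E \) and \( Ua = \sum_k a_k e_k \) for \( a \in \ell^2 \).
    Thus \( U \) maps \( \ell^2 \) isometrically onto \( H \).

    Proposition~\ref{prop:admissible} gives an admissible set \( C \subseteq E \), defined by a sequence \( (v_n) \).
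    For every \( t \in T \), the linear functional \( a \mapsto (Ua)(t) = f_t(Ja) \) is Borel on \( E_C \).
    By Proposition~\ref{prop:continuity}, it is continuous on \( C \).
    Hence \( U : C \to \R^T \) is continuous, and \( U(C) \) is a compact subset of \( X \).
    Finally, \( (Uv_n) \) is a logarithmic sequence in \( H \), and its polar is \( U(C \cap \ell^2) \subseteq U(C) \).
\end{proof}

The ``zero'' part follows once inner measure can be replaced by measure.

\begin{theorem} \label{thm:zero}
    Suppose that \( X \) is standard and does not logarithmically dominate \( K \).
    Then every centered Gaussian process \( \xi \) with covariance function \( K \) on a complete probability space satisfies
    \begin{equation} \label{eq:zero}
        \mu(\{ \omega \in \Omega : \xi(\cdot,\omega) \in X \}) = 0.
    \end{equation}
\end{theorem}
\begin{proof}
    Let \( S_0 \) be a generating set for which \( X(S_0) \) is universally measurable.
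    By Theorem~\ref{thm:one}, there is a countable set \( S \) for which \( X(S) \) has inner measure zero.
    This property persists when \( S \) is enlarged, because a compact set of positive measure projects onto a compact set of positive measure.
    So we may assume that \( S \supseteq S_0 \).
    Then
    \begin{equation*}
        X(S) = \{ y \in \R^S : y|_{S_0} \in X(S_0) \text{ and } y(t) = f_t(y|_{S_0}) \text{ for all } t \in S \}
    \end{equation*}
    is universally measurable, and so it lies in a Borel set \( B \) with \( \gamma_S(B) = 0 \).
    The set in \eqref{eq:zero} is contained in the null set \( \{ \xi|_S \in B \} \).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark} \label{rem:convexity}
    Theorem~\ref{thm:zero} in turn implies the following form of the convexity statement asked for in \cite{talagrand1995}.
    There is \( q \in \N \) such that, for every \( n \) and every compact balanced \( A \subseteq \R^n \) with \( \nu_n(A) \geq 1 - 2^{-q} \), the \( q \)-fold Minkowski sum \( A^{(q)} \) contains a convex set of measure at least \( 1/2 \).

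    Indeed, suppose that \( A_q \) is a counterexample for each \( q \), and let \( A = \prod_q A_q \subseteq \R^\N \).
    Then \( X = \bigcup_k A^{(k)} \) is a \( \sigma \)-compact vector space of positive \( \nu_\infty \)-measure.
    By Theorem~\ref{thm:zero} and Proposition~\ref{prop:modification}, it contains a compact absolutely convex set \( B \) whose span has measure one.
    Baire's theorem in the Banach space spanned by \( B \) gives \( \epsilon B \subseteq A^{(k)} \) for some \( \epsilon > 0 \) and \( k \).
    For a large multiple \( q \) of \( k \), the set \( A^{(q)} \) then contains a multiple of \( B \) of measure at least \( 1/2 \).
    Projecting onto the \( q \)th factor contradicts the choice of \( A_q \).
\end{remark}

For spaces without a generating set, the criterion applies to the countable restrictions, provided that we may change the probability space.
The dichotomy in the next theorem is a short consequence of classical facts, and we make no claim of novelty for it.
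Its proof uses rotational invariance, as does that of \cite[Theorem~5.3]{karvonen2026}.

\begin{theorem} \label{thm:general}
    For an arbitrary vector space \( X \subseteq \R^T \), exactly one of the following holds:
    \begin{enumerate}
        \item \label{general:one}
        Some centered Gaussian process with covariance function \( K \) has all its paths in \( X \).

        \item \label{general:zero}
        Every centered Gaussian process with covariance function \( K \) on a complete probability space satisfies \eqref{eq:zero}.
    \end{enumerate}
    Suppose that every countable subset of \( T \) lies in a countable set \( S \) for which \( X(S) \) is universally measurable.
    Then {\rm(\ref{general:one})} holds if and only if \( X(S) \) logarithmically dominates \( K|_S \) for every countable \( S \subseteq T \).
\end{theorem}
\begin{proof}
    Write \( \gamma = \gamma_T \), and let \( p \) be the outer \( \gamma \)-measure of \( X \).
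    If \( p = 0 \), then (\ref{general:zero}) holds.
    If \( p = 1 \), then \( A \cap X \mapsto \gamma(A) \) is a probability measure on the trace of \( \mathcal{C}(\R^T) \) on \( X \), and the coordinate process gives (\ref{general:one}).
    The alternatives exclude each other, so for the dichotomy it remains to show that \( p > 0 \) implies \( p = 1 \).

    Choose a measurable set \( A \supseteq X \) with \( \gamma(A) = p > 0 \).
    Any measurable set \( B \supseteq X \times X \) has product measure at least \( p^2 \).
    This follows from Fubini's theorem, since the set of \( x \) whose section satisfies \( \gamma(B_x) \geq p \) is measurable and contains \( X \).
    The map \( \rho(x,y) = (x+y,x-y)/\sqrt{2} \) preserves both \( \gamma \otimes \gamma \) and \( X \times X \).
    Taking \( B = (A \times A) \cap \rho^{-1}(A \times A) \), we see that \( A \times A \) is \( \rho \)-invariant up to a null set.

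    Let \( \lambda = \gamma(\cdot \cap A)/p \).
    Then \( \lambda \otimes \lambda \) is \( \rho \)-invariant.
    Under \( \lambda \), a finite linear combination \( f \) of evaluations thus has finite variance and the same law as \( (f+f')/\sqrt{2} \), where \( f' \) is an independent copy.
    So \( f \) has mean zero, and it is Gaussian by the central limit theorem.
    Hence \( \lambda \) is a Gaussian measure that is absolutely continuous with respect to \( \gamma \).
    By the Feldman--H\'ajek dichotomy \cite[Theorem~2.7.2]{bogachev1998} the two are equivalent, and so \( p = 1 \).

    Now assume the measurability condition.
    If (\ref{general:one}) holds, then every universally measurable restriction \( X(S) \) has measure one.
    By projection, all countable restrictions have positive inner measure, and Theorem~\ref{thm:one} applies to each of them.
    Conversely, suppose that each countable restriction \( X(S) \) logarithmically dominates \( K|_S \).
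    By Proposition~\ref{prop:modification}, every Borel set containing \( X(S) \) has measure one.
    Since each set in \( \mathcal{C}(\R^T) \) depends on countably many coordinates, \( p = 1 \).
\end{proof}

The measurability condition holds, for example, for \( \ell^\infty(T) \) and for the space of all functions of finite \( p \)-variation on an interval, since their countable restrictions are \( \sigma \)-compact.

\begin{example} \label{ex:sharp}
    In both cases below \( X \) has outer measure one, so that some centered Gaussian process with covariance function \( K \) has all its paths in \( X \).
    However, \( H \not\subseteq X \), and so the conclusion of Theorem~\ref{thm:zero} fails.
    \begin{enumerate}
        \item Let \( T \) be uncountable, let \( K = 1 \), and let \( X \) consist of the countably supported functions.
        Here \( X(S) = \R^S \) for all countable \( S \), but there is no generating set.

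        \item Let \( T = \N \) and \( \gamma_T = \nu_\infty \), so that \( T \) is a generating set, and fix a non-zero \( h \in \ell^2 \).
        List the compact sets of positive measure as \( (A_\alpha)_{\alpha < \mathfrak{c}} \), where \( \mathfrak{c} \) is the cardinality of the continuum.
        The span of \( A_\alpha \) contains \( \ell^2 \) and so has algebraic dimension \( \mathfrak{c} \).
        We can thus choose \( x_\alpha \in A_\alpha \) recursively outside the span of \( h \) and the earlier \( x_\beta \).
        The span \( X \) of the \( x_\alpha \) meets every \( A_\alpha \) and does not contain \( h \).
    \end{enumerate}
\end{example}

Our first corollary shows that a Gaussian process with paths in a standard space is recovered from its orthogonal expansions outside a single null set.
Expansions with this property were studied by Tsirelson \cite{tsirelson1981} in his theory of natural modifications.

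\begin{corollary} \label{cor:expansion}
    Let \( \xi \) be a centered Gaussian process with covariance function \( K \) and isonormal process \( W \), all of whose paths lie in a standard space \( X \).
    Then \( H \) is separable, and for each orthonormal basis \( (e_k) \) of \( H \), almost surely
    \begin{equation*}
        \xi_t = \sum_k (We_k)\, e_k(t) \qquad \text{for all } t \in T \text{ simultaneously}.
    \end{equation*}
\end{corollary}
\begin{proof}
    We may complete the probability space.
    By Theorem~\ref{thm:zero}, \( X \) logarithmically dominates \( K \).
    We use the notation of the proof of Proposition~\ref{prop:modification}.
    By \eqref{eq:representation}, the \( u_n \) span a dense subspace of \( H \), so \( H \) is separable.

    Let \( s_m = \sum_{k \leq m} (We_k) e_k \), and let \( \Pi_m \) be the orthogonal projection onto the span of \( e_1,\ldots,e_m \).
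    The submartingale \( \sup_n |(s_m,u_n)| = \sup_n |W\Pi_m u_n| \) is bounded in \( L^2 \) by Lemma~\ref{lem:subgaussian}, and is therefore almost surely bounded.
    Also, almost surely, \( (s_m,u_n) \to w_n \) for all \( n \).
    Outside a single null set, dominated convergence and \eqref{eq:modification} now give
    \begin{equation*}
        s_m(t) = \sum_n a_n(t) (s_m,u_n) \to \eta_t \qquad \text{for all } t \in T.
    \end{equation*}
    The paths of \( \xi \) and \( \eta \) lie in \( X \) and almost surely agree on a generating set.
    Hence they almost surely agree on all of \( T \).
\end{proof}

We finish by returning to separable spaces.
For Banach spaces, the following corollary turns Theorem~\ref{thm:main} into \cite[Theorem~1.1]{karvonen2026}.
It also shows that spaces that are not locally convex carry no Gaussian processes beyond those carried by the Banach spaces they contain.

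\begin{corollary} \label{cor:separable}
    Let \( X \subseteq \R^T \) be a separable F-space with continuous evaluations.
    Then \( X \) logarithmically dominates \( K \) if and only if there is a separable reproducing kernel Banach space \( Y \) with \( H \subseteq Y \subseteq X \) such that the embedding \( H \to Y \) is \( \gamma \)-radonifying.
    If \( X \) is a Banach space, one may take \( Y = X \).
\end{corollary}
\begin{proof}
    The space \( X \) is standard by Lemma~\ref{lem:standard}.
    If \( Y \) exists, then the sum in \( Y \) of the series \( \sum_k (We_k) e_k \) gives the modification required in Theorem~\ref{thm:one}(\ref{one:gaussian}).

    Conversely, suppose that \( X \) logarithmically dominates \( K \).
    If \( H \) is finite-dimensional, take \( Y = H \).
    Otherwise, let \( J \), \( E \), \( U \), and \( C \) be as in the proof of Theorem~\ref{thm:one}.
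    By Lemma~\ref{lem:standard}, the map \( U = \pi_S^{-1} \circ J \) is Borel into the F-space \( X \).
    By Proposition~\ref{prop:continuity}, it is continuous from \( C \) into \( X \).
    The subsets \( Q_{(j,\infty)} C \) of \( C \) eventually lie in any given neighborhood of the origin in \( \R^\N \).
    Hence there are \( 0 = j_0 < j_1 < \cdots \) with
    \begin{equation} \label{eq:tails}
        |4^i Ua| \leq 2^{-i} \qquad \text{for } a \in Q_{(j_i,\infty)} C \text{ and } i \geq 1.
    \end{equation}

    Put \( R_i = Q_{(j_i,j_{i+1}]} \), and let \( F \) be the space of all \( a \in \R^\N \) with
    \begin{equation*}
        \|a\|_F = \sum_{i \geq 0} 4^{-i} \|R_i a\|_C < \infty.
    \end{equation*}
    As an \( \ell^1 \)-sum of finite-dimensional spaces, \( F \) is a separable Banach space.
    It contains \( E_C \), so it contains \( \ell^2 \) and has \( \nu_\infty \)-measure one.
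    If \( a \in F \), then \( 4^{-i} R_i a \in Q_{(j_i,\infty)} C \) for large \( i \).
    By \eqref{eq:tails}, the series \( \sum_i U R_i a \) converges in \( X \), and its sum restricts to \( Ja \) on \( S \).
    Thus \( F \subseteq E \), and \( U : F \to X \) is continuous by the closed graph theorem.

    It follows that \( Y = U(F) \), with the norm transported from \( F \), is a separable reproducing kernel Banach space with \( H \subseteq Y \subseteq X \).
    Since \( \nu_\infty(F) = 1 \), the partial sums of \( \sum_k g_k e_k \) converge almost surely in \( Y \) along the subsequence determined by the \( R_i \).
    By L\'evy's inequality the whole series converges almost surely, so \( H \to Y \) is \( \gamma \)-radonifying.
    The series then converges in \( X \) as well, which proves the last assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{basse2013}
A. Basse-O'Connor and J. Rosi\'nski, \emph{On the uniform convergence of random series in Skorohod space and representations of c\`adl\`ag infinitely divisible processes}, Ann. Probab. \textbf{41} (2013), 4317--4341.

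\bibitem{bogachev1998}
V.~I. Bogachev, \emph{Gaussian measures}, Mathematical Surveys and Monographs, vol.~62, American Mathematical Society, Providence, RI, 1998.

\bibitem{byczkowski1987}
T. Byczkowski and T. Inglot, \emph{Gaussian random series on metric vector spaces}, Math. Z. \textbf{196} (1987), 39--50.

\bibitem{christensen1971}
J.~P.~R. Christensen, \emph{Borel structures and a topological zero-one law}, Math. Scand. \textbf{29} (1971), 245--255.

\bibitem{cioica2018}
P.~A. Cioica-Licht, S.~G. Cox, and M.~C. Veraar, \emph{Stochastic integration in quasi-Banach spaces}, arXiv:1804.08947.

\bibitem{driscoll1973}
M.~F. Driscoll, \emph{The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process}, Z. Wahrscheinlichkeitstheorie und Verw. Gebiete \textbf{26} (1973), 309--316.

\bibitem{ercan2026}
E. Ercan, \emph{Vector balancing in convex order}, preprint, 2026, arXiv:2609.38228.

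\bibitem{godefroy1989}
G. Godefroy and D. Li, \emph{Banach spaces which are \( M \)-ideals in their bidual have property \( (u) \)}, Ann. Inst. Fourier (Grenoble) \textbf{39} (1989), 361--371.

\bibitem{godefroy1981}
G. Godefroy and M. Talagrand, \emph{Classes d'espaces de Banach \`a pr\'edual unique}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{292} (1981), 323--325.

\bibitem{hua2026}
D. Hua, A. Song, and S. Tudose, \emph{On Talagrand's convexity conjecture}, preprint, 2026, arXiv:2605.10908.

\bibitem{hytonen2017}
T. Hyt\"onen, J. van Neerven, M. Veraar, and L. Weis, \emph{Analysis in Banach spaces. Vol. II. Probabilistic methods and operator theory}, Springer, Cham, 2017.

\bibitem{kallianpur1970}
G. Kallianpur, \emph{Zero-one laws for Gaussian processes}, Trans. Amer. Math. Soc. \textbf{149} (1970), 199--211.

\bibitem{karvonen2026}
T. Karvonen and R.~K.~H. S{\o}rensen, \emph{Gaussian processes with sample paths in reproducing kernel Banach spaces}, preprint, 2026, arXiv:2605.28106.

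\bibitem{kechris1995}
A.~S. Kechris, \emph{Classical descriptive set theory}, Graduate Texts in Mathematics, vol.~156, Springer, New York, 1995.

\bibitem{korolev2022}
Y. Korolev, J. Latz, and C.-B. Sch\"onlieb, \emph{Gaussian random fields on non-separable Banach spaces}, arXiv:2203.04650.

\bibitem{linde1974}
W. Linde and A. Pietsch, \emph{Mappings of Gaussian cylindrical measures in Banach spaces}, Theory Probab. Appl. \textbf{19} (1974), 445--460.

\bibitem{lukic2001}
M.~N. Luki\'c and J.~H. Beder, \emph{Stochastic processes with sample paths in reproducing kernel Hilbert spaces}, Trans. Amer. Math. Soc. \textbf{353} (2001), 3945--3969.

\bibitem{mazhar2026}
O. Mazhar, \emph{A constructive solution to Talagrand's Gaussian convexification problem}, preprint, 2026, arXiv:2609.14832.

\bibitem{steinwart2024}
I. Steinwart, \emph{When does a Gaussian process have its paths in a reproducing kernel Hilbert space?}, arXiv:2407.11898.

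\bibitem{talagrand1987}
M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. \textbf{159} (1987), 99--149.

\bibitem{talagrand1995}
M. Talagrand, \emph{Are all sets of positive measure essentially convex?}, Geometric aspects of functional analysis (Israel, 1992--1994), Oper. Theory Adv. Appl., vol.~77, Birkh\"auser, Basel, 1995, pp.~295--310.

\bibitem{tsirelson1981}
B.~S. Tsirelson, \emph{A natural modification of a random process and its application to stochastic functional series and Gaussian measures}, J. Soviet Math. \textbf{16} (1981), 940--956.

\end{thebibliography}
\end{document}
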